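\documentclass[aps,pre,onecolumn,10pt,a4paper,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cube}{\{0,1\}^N}
\newcommand{\Lang}{\mathcal L}

\begin{document}
\title{Exhaustive-Search Lower Bounds for Refuting Random $K$-SAT\\with Bounded Memory or Bounded Resolution Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of refuting random $K$-SAT with $N$ variables, $O(2^KN)$ clauses, and large width $K\le\sqrt N$. With high probability, every sound deduction that reads one clause at a time and keeps $2^{aK}\ge N$ bits between reads needs at least $2^{(1-a-6\sqrt{\ln N/K})N}$ reads. The inference rules are arbitrary, so the bound covers clause learning and extended Frege within this memory. It also covers tree-like proofs with lines of $2^{aK}$ bits. If $K/\ln N\to\infty$ and inference is free, the exponent $1-a$ is attained above the first-moment threshold. For resolution we need no memory bound, and $K$ may be a large constant. Every refutation has width $(1-O(K^{-1/2}))N$. Regular refutations have size at least $2^{(1-O(\ln K/K))N}$, and this saving has the optimal order. As $K\to\infty$, refutations of depth $o(KN)$ have size at least $2^{N-o(N)}$, and unrestricted ones at least $(3/2)^{N-o(N)}$. All lower bounds hold simultaneously for the self-referential companions of a random uniquely satisfiable formula of logarithmic width. Exhaustive-search bounds for unrestricted resolution and for general algorithms remain open.
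\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Random $K$-SAT of width $K=\lceil(1+\varepsilon)\log_2N\rceil$ is a candidate for a problem that needs exhaustive search. Fang et al.~\cite{FLL26} showed that its solution count is asymptotically Poisson in the critical window. They also showed that changing the signs of one redundant clause turns a uniquely satisfiable formula, the \emph{mother}, into an unsatisfiable \emph{companion}. Zhao~\cite{Zhao26} proved that typical solutions become isolated well before this window, and that the last solutions lie about $N/2$ apart.

This geometry suggests that ruling out one region of the cube gives little help with another. We ask whether that is true of actual deductions: must a proof of unsatisfiability take $2^{N-o(N)}$ steps? We prove such bounds in two settings. In the first, the rules are arbitrary and the memory is limited. In the second, the rule is resolution, the memory is unlimited, and the depth is limited. Neither result uses an unproved hypothesis.

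\paragraph{The exhaustive-search motivation.}
Xu and Zhou~\cite{XZ25} proposed self-referential instances as a route to exhaustive-search lower bounds. Fang et al.~\cite{FLL26} conjecture that no deterministic algorithm separates mothers from companions in time $2^{(1-\delta)N}$ for a fixed $\delta>0$. The subexponential algorithms now known at fixed width, reviewed in~\cite{MIT26}, leave this conjecture open. The proof-size bounds of~\cite{FLL26} have the form $2^{\Omega(N)}$. Wu and Xu~\cite{WX26} reached exponent one for unit propagation with fair guesses and for search trees with a single variable order.

\paragraph{Earlier proof-size bounds.}
Exponential resolution bounds for random formulas go back to Chv\'atal and Szemer\'edi~\cite{CS88}; see also Ben-Sasson and Wigderson~\cite{BW01}. Exponents close to one were obtained for specially constructed formulas. Pudl\'ak and Impagliazzo~\cite{PI00} treated tree-like resolution. Beck and Impagliazzo~\cite{BI13} treated width and regular resolution, and obtained the base $3/2$ for unrestricted resolution. Bonacina and Talebanfard~\cite{BT16,BT17} reached width $(1-\widetilde O(K^{-1/3}))N$ and allowed a small fraction of the variables to be resolved repeatedly.

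Memory in propositional proofs was formalized in~\cite{ABRW02}. Time--space tradeoffs are known for particular systems such as resolution and cutting planes~\cite{BBI16,HN12}. The closest antecedent of our first result is due to de Rezende, Engstr\"om, Ghannane, and Risse~\cite{REGR26}. They considered tree-like semantic systems restricted only by the number of possible lines, and proved superpolynomial bounds for another random family. We work in their model and obtain exponential bounds with an asymptotically exact exponent.

\paragraph{Exponent structure.}
Take $M=O(2^KN)$ independent uniform clauses, with $K$ sufficiently large and $K\le\sqrt N$. The following hold with high probability.
\begin{enumerate}
\item \emph{A time--memory law for arbitrary sound rules.} A deduction with $2^{aK}\ge N$ bits of memory reads at least $2^{(1-a-6\sqrt{\ln N/K})N}$ clauses. It reads $2^{\Omega(N)}$ clauses for every fixed $a<1$ (Theorem~\ref{thm:memory}). If $K/\ln N\to\infty$, this memory is $M^{a+o(1)}$ above the first-moment threshold, and there the exponent $1-a$ is attained when inference is free (Proposition~\ref{prop:balls}).
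\item \emph{Exhaustive search in resolution of limited depth.} Regular refutations, which include all DPLL search trees, have size at least $2^{(1-O(\ln K/K))N}$. As $K\to\infty$, refutations of depth $o(KN)$ have size at least $2^{N-o(N)}$. For unrestricted refutations we obtain width $N-o(N)$ and size $(3/2)^{N-o(N)}$ (Theorem~\ref{thm:resolution}).
\end{enumerate}
The lower bounds also apply to self-referential companions. In particular, for every $A\ge1$ and $\delta>0$ there is an $\varepsilon$ such that every sound deduction with $N^A$ bits of memory needs $2^{(1-\delta)N}$ steps on them. The memory here is smaller than the formula, which serves as read-only input.

\paragraph{Geometric interpretation.}
A typical clause removes at most about a $2^{-bK}$ fraction of any given set of $2^{bN}$ assignments. A set described by $s$ bits can be tailored to $O(s)$ clauses of a random formula. We discount that many clauses and measure the remaining volume. This residual volume is almost subadditive once $2^{bK}$ is much larger than $s$. A deduction can therefore gain only about $2^{aN}$ assignments per step on average.

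Section~\ref{sec:model} defines the models and gives the probabilistic estimates. Section~\ref{sec:memory} proves the time--memory law. Section~\ref{sec:resolution} treats resolution and the companions. Section~\ref{sec:discussion} discusses scope, and Section~\ref{sec:conclusion} lists open questions.

\section{Random ensemble, refutations, and clause coverage}\label{sec:model}
\subsection{Formulas, memory, and proof size}
Fix $\Delta\ge1$. The formula $F$ has $M$ slots, filled with independent uniform clauses on $K$ distinct variables. Throughout,
\begin{equation}\label{eq:range}
 M\le\Delta2^KN,\qquad K_0\le K\le\sqrt N .
\end{equation}
The constants $K_0$ and $C$ are large and depend only on $\Delta$. We let $N\to\infty$, with $K$ either fixed or growing. Write $H_2$ for binary entropy and $M_c=-N\ln2/\ln(1-2^{-K})$ for the first-moment threshold. Let $V(D)$ be the set of assignments falsifying a clause $D$. For a set $I$ of slots, $V(I)$ is the union of the corresponding sets.

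A \emph{variant} of $F$ consists of some or all clauses of $F$ and at most one further nonempty clause. That clause may be chosen after seeing $F$. The formula itself and all its companions are variants. For each variant, fix a literal $\ell$ of the further clause, or any literal if there is none. Let $\Omega$ be the half-cube on which $\ell$ is true.

A \emph{language of $s$ bits} is a family $\Lang$ of at most $2^s$ subsets of $\cube$, fixed before $F$ is drawn. Its members are the sets of assignments that a memory state can exclude. A \emph{sequential refutation} with $T$ reads consists of clauses $D_1,\dots,D_T$ of the formula, with repetition allowed, and sets $U_1,\dots,U_T\in\Lang$ such that
\begin{equation}\label{eq:sequential}
 U_0=\varnothing,\qquad U_j\subseteq U_{j-1}\cup V(D_j),\qquad U_T=\cube .
\end{equation}
Choosing the next clause and drawing consequences cost nothing.

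A \emph{tree-like refutation} is a full binary tree. Each leaf is labeled $V(D)$ for a clause $D$ of the formula. Each internal node is labeled by a member of $\Lang$ contained in the union of its children's labels, and the root is labeled $\cube$. A sequential refutation with $T$ reads is a special case with $T$ leaves.

A \emph{resolution refutation} derives the empty clause by inferring $D\vee D'$ from $D\vee x_i$ and $D'\vee\neg x_i$. The variable $x_i$ is the pivot, and clauses may be reused freely. The size is the number of clauses, and the width is the largest clause length. The depth is the largest number of inferences on a path. The refutation is \emph{regular} if no path repeats a pivot.

\subsection{Coverage and sparsity estimates}
Call a clause $D$ \emph{$\tau$-heavy} for $Y\subseteq\cube$ if $|Y\cap V(D)|\ge\tau|Y|$.

\begin{lemma}[Heavy clauses are rare]\label{lem:heavy}
Let $0<\tau,b<1$ and $\theta>0$, and suppose $|Y|\ge2^{bN}/\tau$. A uniform clause is $\tau$-heavy for $Y$ with probability at most $2^{1-K}\tau^{-1-\theta}\Gamma^K$, where
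\[
 \Gamma=\min\bigl\{e^{\theta^2-\theta b\ln2},\ 2^{-\theta}+(1+\theta)\sqrt{1-b}\bigr\}.
\]
\end{lemma}
\begin{proof}
Draw $K$ independent uniform literals. Let $Y_j$ be the part of $Y$ falsifying the first $j$ of them. Put $f_j=|Y_j|/|Y|$ and $G_j=f_j^{1+\theta}\mathbf 1\{f_j\ge\tau\}$.

Suppose $f_j\ge\tau$, and let $p_i$ be the fraction of $Y_j$ with $x_i=1$. Subadditivity of entropy gives $\sum_iH_2(p_i)\ge bN$. Conditional on the first $j$ literals, the mean of $G_{j+1}$ is at most
\[
 \frac{G_j}{2N}\sum_{i=1}^N\varphi(p_i),\qquad \varphi(p)=p^{1+\theta}+(1-p)^{1+\theta}.
\]
The inequalities $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $p\ln^2p\le1$ give
$\varphi(p)\le1-\theta H_2(p)\ln2+\theta^2$.
Also $|\varphi'|\le1+\theta$ and $(p-1/2)^2\le1-H_2(p)$, so
$\varphi(p)\le2^{-\theta}+(1+\theta)\sqrt{1-H_2(p)}$.
Averaging over $i$, with concavity of the square root, bounds the conditional mean by $G_j\Gamma/2$. If $f_j<\tau$, then $G_{j+1}=0$.

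Thus $\Pp(f_K\ge\tau)\le\tau^{-1-\theta}(\Gamma/2)^K$. Since $K^2\le N$, the $K$ variables are distinct with probability at least $1/2$. Conditioning on this event proves the lemma.
\end{proof}

For resolution we count the clauses lying inside a set of literals. Call an assignment $y$ \emph{$(g,h)$-sparse} if the following holds. Whenever $L$ is a set of at most $N-g$ literals, at most $8g$ of which are true under $y$, fewer than $h$ slots of $F$ have all their literals in $L$.

\begin{lemma}[Sparsity]\label{lem:sparse}
With high probability:
\begin{enumerate}[label=(\alph*)]
\item for $1\le j\le N/10$, any $j$ slots together contain more than $j$ variables;
\item for all $3/\sqrt K\le\eta\le1/20$, every assignment is $(g,h)$-sparse with $g=\lceil\eta N\rceil$ and $h=\lceil4N/(\eta K)\rceil$;
\item at least three quarters of the assignments are $(g,h)$-sparse with $g=h=\lceil20N\ln K/K\rceil$.
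\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:sparse}. Both parameter choices satisfy $h\le g\le N/10$.

\section{Exhaustive search under bounded memory}\label{sec:memory}
\subsection{Residual volume}
Fix a language $\Lang$ of $s\ge N$ bits, and put
\[
 r=5s,\qquad \tau=\frac1{12Kr},\qquad \beta=\frac{2^{1-K}}{\tau N^3}.
\]
The \emph{residual volume} of $X\subseteq\cube$ is
\[
 w(X)=\min_{|I|\le r}|X\setminus V(I)|,
\]
where $I$ ranges over sets of slots of $F$.

Let $\mathcal X$ consist of all sets $\Omega\cap(U\setminus U')$. Here $\Omega$ is any half-cube defined by a literal, and each of $U,U'$ is empty, a member of $\Lang$, or a subcube. This family does not depend on $F$, and
$|\mathcal X|\le2N(2^s+3^N+1)^2\le2^{4s}$.

\begin{lemma}[Near-subadditivity]\label{lem:subadditive}
Let $Z\ge1$. Suppose that for every $Y$ with $|Y|\ge Z$, a uniform clause is $\tau$-heavy for $Y$ with probability at most $\beta$. Then with high probability, every $X\in\mathcal X$ and every cover $X\subseteq X_1\cup X_2\cup X_3$ satisfy
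\begin{equation}\label{eq:subadditive}
 w(X)\le\max\Bigl\{Z,\ \Bigl(1+\frac1K\Bigr)\bigl[w(X_1)+w(X_2)+w(X_3)\bigr]\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $X$, set $Y=X$, and sweep through the slots in order. If the current clause $D$ is $\tau$-heavy for $Y$, delete $V(D)$ from $Y$. Stop as soon as $|Y|<Z$. Otherwise repeat until some sweep retains more than half of the set with which it began. There are at most $N+1$ sweeps, and each slot causes at most one deletion.

Specify the sweeps and slots of the first $r$ deletions. Each specified clause must be heavy for a set of size at least $Z$. That set is determined by $X$ and the earlier specified clauses, which occupy other slots. By independence, the probability of $r$ or more deletions is at most
\[
 \binom{(N+1)M}{r}\beta^r
 \le\left(\frac{24e\Delta K(N+1)}{N^2}\right)^r\le2^{-5s}.
\]
With probability at least $1-2^{-s}$, therefore, every $X\in\mathcal X$ undergoes fewer than $r$ deletions. Its final set $Y$ then satisfies $w(X)\le|Y|$.

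If $|Y|<Z$, we are done. Otherwise the last sweep shows that every clause of $F$ removes at most $2\tau|Y|$ points of $Y$. Let $I$ be the union of minimizing slot sets for $X_1,X_2,X_3$. Since $|I|\le3r$,
\[
 \Bigl(1-\frac1{2K}\Bigr)|Y|=(1-6r\tau)|Y|\le|Y\setminus V(I)|\le w(X_1)+w(X_2)+w(X_3).
\]
This gives~\eqref{eq:subadditive}.
\end{proof}

The lemma compresses $3r$ discounted clauses back to $r$ at a small loss. Paying that loss at every inference would be too costly. We instead split the proof at balanced points, a standard device~\cite{IPU94,HN12}. Each piece is described by at most two labels, however long it is.

\subsection{The time--memory bound}
\begin{theorem}[Arbitrary sound rules]\label{thm:memory}
Assume~\eqref{eq:range}, and let $\Lang$ be a language of $s=2^{aK}\ge N$ bits. With high probability, every tree-like refutation in $\Lang$ of every variant of $F$ has
\begin{equation}\label{eq:memory}
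 T\ge2^{(1-a-6\sqrt{\ln N/K})N}
\end{equation}
leaves. Moreover, for each fixed $a_0<1$ there is $c>0$ such that $a\le a_0$ gives $T\ge2^{cN}$ with high probability. Both bounds apply to the number of reads in a sequential refutation.
\end{theorem}
\begin{proof}
Write $\tau=2^{-\alpha K}$, so that $\alpha=a+K^{-1}\log_2(60K)$. We first choose $b$ so that Lemma~\ref{lem:subadditive} applies with $Z=2^{bN}/\tau$. By Lemma~\ref{lem:heavy}, it suffices to have $\tau^{-\theta}\Gamma^K\le N^{-3}$.

For~\eqref{eq:memory} we may assume that the exponent is positive, so $K>36\ln N$. Take $b=\alpha+\sqrt{27\ln N/K}$, which is below one for large $N$. With $\theta=(b-\alpha)(\ln2)/2$,
\[
 \tau^{-\theta}\Gamma^K\le e^{-K\theta^2}\le e^{-K(b-\alpha)^2/9}=N^{-3}.
\]
For the second assertion, $s\ge N$ forces $K\ge\log_2N$. Hence $\alpha\le a_1:=(1+a_0)/2$ for large $N$. Take $\theta=4/(1-a_1)$ and a constant $b<1$ with $(1+\theta)\sqrt{1-b}\le2^{-\theta}$. Then
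\[
 \tau^{-\theta}\Gamma^K\le2^{(\theta a_1+1-\theta)K}=2^{-3K}\le N^{-3}.
\]
In both cases $\alpha<1$. Assume from now on that~\eqref{eq:subadditive} holds.

Consider a refutation of a variant, with half-cube $\Omega$. For a node $u$, let $X_u$ be its label intersected with $\Omega$, and let $n_u$ count the leaves below it. For a descendant $v$, possibly $u$ itself, put $X_{u,v}=X_u\setminus X_v$ and $n_{u,v}=n_u-n_v$. All these sets belong to $\mathcal X$. With $\xi=1/K$, we claim that
\begin{equation}\label{eq:induction}
 w(X_u)\le Zn_u^{1+3\xi},\qquad
 w(X_{u,v})\le(1+\xi)Zn_{u,v}^{1+3\xi}.
\end{equation}
We use induction on the leaf count $n$, proving the first inequality before the second for each $n$. Note that $(1+\xi)^2\le2^{3\xi}$. If $n_{u,v}=0$, then $X_{u,v}$ is empty. At a leaf, $w(X_u)=0$, because its clause either belongs to $F$ or is true on $\Omega$.

Suppose $n_u=n\ge2$. Let $z$ be the deepest descendant with $n_z>n/2$, and let $z_0,z_1$ be its children. Then
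\[
 X_u\subseteq X_{u,z}\cup X_{z_0}\cup X_{z_1}.
\]
The three leaf counts sum to $n$, and each is at most $n/2$. The second entry of the maximum in~\eqref{eq:subadditive} is therefore at most $(1+\xi)^2Zn(n/2)^{3\xi}\le Zn^{1+3\xi}$.

Suppose $n_{u,v}=n\ge1$. On the path from $u$ to $v$, let $z$ be the last node with $n_{u,z}\le n/2$. Let $z_0$ be its child on the path and $z_1$ its other child. Then
\[
 X_{u,v}\subseteq X_{u,z}\cup X_{z_1}\cup X_{z_0,v}.
\]
The leaf counts again sum to $n$, and the first and third are at most $n/2$. By the cases already proved, each of these sets has residual volume at most $Zn^{3\xi}$ times its leaf count. Equation~\eqref{eq:subadditive} completes the induction.

At the root, $w(\Omega)\ge2^{N-1}-r2^{N-K}\ge2^{N-2}$, since $2^{-K}<\tau$. Thus $ZT^{1+3/K}\ge2^{N-2}$. Either $T>2^N$ or
\[
 \log_2T\ge(1-b)N-K-2-3N/K.
\]
This proves the second assertion with $c=(1-b)/2$. For the first, $\sqrt{27}<6$, while $K^{-1}\log_2(60K)$, $(K+2)/N$, and $3/K$ are all $o(\sqrt{\ln N/K})$.
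\end{proof}

\subsection{A matching upper bound}
\begin{proposition}[The exponent is attained]\label{prop:balls}
Assume~\eqref{eq:range}, $K/\ln N\to\infty$, and $M\ge M_c$. Fix $0<a<1$ and $\delta>0$. Let $\Lang$ consist of the sets computed by Boolean circuits with descriptions of $2^{aK}$ bits. With high probability, $F$ is either satisfiable or has a sequential refutation in $\Lang$ with at most $2^{(1-a+\delta)N}$ reads.
\end{proposition}
The refutation, given in Appendix~\ref{app:upper}, excludes one Hamming ball at a time. Its memory holds the clauses relevant to that ball. In this regime $M=2^{(1+o(1))K}$, so the least number $T$ of reads with circuit memory $s=2^{aK}$ satisfies
\[
 \frac{\log_2T}{N}+\frac{\log s}{\log M}=1+o(1).
\]

\section{Resolution without a memory bound}\label{sec:resolution}
\subsection{Forced answers are rare}
In this section we assume the conclusions of Lemma~\ref{lem:sparse}. A partial assignment $\sigma$ is viewed as its set of true literals. Let $m(\sigma)$ be the least number of slots of $F$ whose clauses have no common solution extending $\sigma$. Set $m(\sigma)=\infty$ if there is no such set, and $m(\sigma)=0$ if $\sigma$ contains opposite literals. This is the usual subadditive measure~\cite{BW01}. A \emph{witness} is a set of slots attaining it.

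We need the following known form of Tarsi's lemma~\cite{AL86}.

\begin{lemma}[Deficiency]\label{lem:tarsi}
In a minimally unsatisfiable formula, every nonempty set $W$ of its variables meets at least $|W|+1$ clauses.
\end{lemma}
\begin{proof}
Take a minimal counterexample $W$. If some $j$ of the clauses meeting $W$ contained fewer than $j$ of its variables, removing those variables would give a smaller counterexample. By Hall's theorem, the clauses meeting $W$ can be matched into $W$, and so satisfied using $W$ alone. The other clauses are satisfiable and avoid $W$. This is a contradiction.
\end{proof}

In particular, a witness for $\sigma$ has fewer than $m(\sigma)$ unassigned variables, and its other literals are false under $\sigma$. Lemma~\ref{lem:sparse}(a) then gives $m(\{\ell\})>N/10\ge h$ for every literal $\ell$.

Given a reference assignment $y$, we extend $\sigma$ by answering queries to variables. An assigned variable keeps its value. A query to an unassigned $x_i$ is \emph{forced} if one of its two values would make $m\le h$, and we then answer with the other value. Otherwise we answer $y_i$.

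\begin{lemma}[Gap and forcing]\label{lem:forcing}
Let $h\le g$, and let $y$ be $(g,h)$-sparse.
\begin{enumerate}[label=(\alph*)]
\item If $h<m(\sigma)\le2h$ and $\sigma$ disagrees with $y$ in at most $6g$ places, then $|\sigma|>N-5g$.
\item Start from any $\sigma$ that agrees with $y$ and has $m(\sigma)>h$. Under any sequence of queries, as long as $|\sigma|\le N-5g$, we have $m(\sigma)>2h$ and fewer than $h$ queries have been forced.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L(\sigma,B)$ contain the literals false under $\sigma$ and both literals of each variable in $B$.

For (a), let $B$ be the set of unassigned variables of a witness, so $|B|<2h$. More than $h$ slots lie in $L(\sigma,B)$, and at most $6g+2h\le8g$ of its literals are true under $y$. Sparsity gives $|\sigma|+4h\ge|L(\sigma,B)|>N-g$.

For (b), we maintain $m(\sigma)>h$, together with a slot set $I$ and a variable set $B$, both initially empty. We require that $B$ contains every forced variable, that the clauses of $I$ lie in $L(\sigma,B)$, and that $|B|\le|I|<h$. Part (a) then gives $m(\sigma)>2h$. The values of $m$ at the two one-variable extensions sum to at least $m(\sigma)$, so the next answer keeps $m>h$. An unforced answer needs no change to $I$ or $B$.

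At a forced query to $x_i$, let $I'$ be a witness for the rejected value, so $|I'|\le h$. Let $W$ be the set of its variables that $\sigma$ leaves unassigned before the query. Restrict $I'$ by $\sigma$ and add the unit clause asserting the rejected value. Because $m(\sigma)>h$, the result is minimally unsatisfiable and $x_i\in W$.

By Lemma~\ref{lem:tarsi}, $|W|\le h$ and at least $|W\setminus B|$ clauses of $I'$ meet $W\setminus B$. None of these belongs to $I$, since every unassigned variable of $I$ is in $B$. Hence $|B\cup W|\le|I\cup I'|$. All clauses of $I\cup I'$ lie in $L(\sigma,B\cup W)$. This set has at most $|\sigma|+4h\le N-g$ literals, and at most $2h$ of them are true under $y$. Sparsity gives $|I\cup I'|<h$. We may therefore replace $I,B$ by $I\cup I',B\cup W$.
\end{proof}

\subsection{Width, size, and depth}
\begin{theorem}[Resolution]\label{thm:resolution}
Assume~\eqref{eq:range}. With high probability, every resolution refutation of every variant of $F$ has the following properties, where $S$ is its size.
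\begin{enumerate}[label=(\roman*)]
\item Its width is at least $(1-16/\sqrt K)N$.
\item If it is regular, then $S\ge2^{(1-C\ln K/K)N}$.
\item If its depth is at most $\delta KN$, where $\delta\ge1/K$, then $S\ge2^{(1-C\delta^{1/4})N}$.
\item In all cases, $S\ge(3/2)^{(1-C\ln K/\sqrt K)N}$.
\end{enumerate}
\end{theorem}
The passage from width to size follows the adversary and restriction methods of~\cite{PI00,BI13}. Lemma~\ref{lem:forcing} makes them available for random formulas.

\begin{proof}
Write $\bar D$ for the partial assignment falsifying a clause $D$. Let $\sigma$ contain $\ell$. The quantity $m(\sigma\cup\bar D)$ is at most one on input clauses and is subadditive under inference. Starting from a clause where it exceeds $h$, we can therefore descend through premises to a clause $E$ with
\begin{equation}\label{eq:medium}
 h<m(\sigma\cup\bar E)\le2h.
\end{equation}

We can also \emph{walk} down from a clause falsified by $\sigma$. At each inference we query the pivot, answer by the rule above, and move to the premise falsified by the extended $\sigma$. The walk cannot reach an input clause while $m(\sigma)>h$.

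\emph{(i)} Use Lemma~\ref{lem:sparse}(b) with $\eta=3/\sqrt K$. Apply~\eqref{eq:medium} from the empty clause with $\sigma=\{\ell\}$. Every assignment is sparse, so Lemma~\ref{lem:forcing}(a) gives $|\{\ell\}\cup\bar E|>N-5g$. Thus $E$ has at least $N-5g$ literals.

\emph{(ii)} Use Lemma~\ref{lem:sparse}(c), and choose $y$ uniformly in $\Omega$. It is sparse with probability at least $1/2$. Walk from the empty clause, starting with $\sigma=\{\ell\}$, until $|\sigma|=N-5g$. For other $y$, stop earlier if the rule cannot keep $m>h$.

For sparse $y$, the walk ends at a clause $D$ with $m(\{\ell\}\cup\bar D)\ge m(\sigma)>h$. Descend from $D$ to a clause $E$ with $h<m(\{\ell\}\cup\bar E)\le2h$. Each literal of $E$ either belongs to $D$ or is resolved away between $E$ and $D$. Regularity therefore implies that $\bar E$ agrees with $\sigma$ on their common variables.

It follows that $\{\ell\}\cup\bar E$ disagrees with $y$ in at most $h+5g\le6g$ places. By Lemma~\ref{lem:forcing}(a) it assigns more than $N-5g$ variables, and so shares more than $N-10g$ with $\sigma$. Thus at least $N-11g$ unforced answers concern variables of $E$, and all of them falsify their literal in $E$.

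Whether a query is forced depends only on earlier answers, and each unforced answer is a fresh fair bit. For fixed $E$ the event just described has probability at most $2^{11g-N}$. Hence $S\,2^{11g-N}\ge1/2$.

\emph{(iii)} Put $\eta=\delta^{1/3}\ge3/\sqrt K$. By enlarging $C$ we may assume $\eta\le1/20$, and use Lemma~\ref{lem:sparse}(b). Start at the empty clause with any $y\in\Omega$, and proceed in rounds.

A round begins at a clause $D$ for which $\sigma=\{\ell\}\cup\bar D$ agrees with $y$ and $m(\sigma)>h$. If $|\sigma|>N-6g$, stop. Otherwise walk through $g$ inferences and overwrite $y$ with the answers. By Lemma~\ref{lem:forcing}(b), fewer than $h$ bits of $y$ change. Since $m$ cannot decrease when variables are unassigned, the next round can begin at the clause reached.

The depth bound allows at most $\delta KN/g$ complete rounds. In total, at most $h\delta KN/g\le5\eta N$ bits change. The final $y$ lies in a subcube of dimension below $6g$ determined by the final clause. Every point of $\Omega$ is therefore within distance $5\eta N$ of one of at most $S$ such subcubes, and
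\[
 2^{N-1}\le S\,2^{6g}\,2^{NH_2(5\eta)}.
\]
Finally, $6\eta+H_2(5\eta)=O(\delta^{1/4})$.

\emph{(iv)} Take the parameters of (i), and put $n=\lfloor2N/3\rfloor$. Choose $n$ variables including that of $\ell$. Starting from $\{\ell\}$, query them in order, with $y$ uniform in $\Omega$. Each outcome has probability at most $2^{-(n-1-h)}$. Thus at least
\[
 \binom{N-1}{n-1}2^{n-1-h}\ge3^N2^{-h}N^{-O(1)}
\]
partial assignments $\sigma$ contain $\ell$ and have $m(\sigma)>h$.

For each of them,~\eqref{eq:medium} and Lemma~\ref{lem:forcing}(a) give a clause $E$ such that $\sigma\cup\bar E$ is consistent and leaves fewer than $5g$ variables unassigned. Fix $E$ and those variables. There remain at most two choices per variable for $\sigma$: a variable of $E$ is unassigned or agrees with $\bar E$, and any other remaining variable is $0$ or $1$. Each clause therefore serves at most $2^N2^{NH_2(5g/N)}$ partial assignments. Dividing proves (iv).
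\end{proof}

The saving in (ii) has the right order.

\begin{proposition}[Ordered search]\label{prop:ordered}
Assume~\eqref{eq:range} and $M\ge2^KN/2$. With high probability, every unsatisfiable formula differing from $F$ in at most one slot has a search tree in the order $x_1,\dots,x_N$, and hence a regular refutation, of size at most $2^{(1-\ln K/(3K))N}$.
\end{proposition}
This first-moment calculation is in Appendix~\ref{app:upper}.

\subsection{Self-referential companions}
Fix $\varepsilon>0$ and $t\in\mathbb R$, and take
\[
 K=\lceil(1+\varepsilon)\log_2N\rceil,\qquad
 M=\left\lfloor\frac{N\ln2+t}{-\ln(1-2^{-K})}\right\rfloor .
\]
By Theorem~4 of~\cite{FLL26}, the solution count converges to the Poisson law of mean $e^{-t}$. A companion of a uniquely satisfiable $F$ replaces a redundant clause by the clause on the same variables that the solution falsifies.

\begin{corollary}[Self-referential hardness]\label{cor:companions}
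Conditional on unique satisfiability of $F$, with high probability the following hold for all its companions.
\begin{enumerate}[label=(\roman*)]
\item The least size of a regular refutation is $2^{N-\Theta(N\log\log N/\log N)}$.
\item Resolution refutations of depth $o(N\log N)$ have size at least $2^{N-o(N)}$. Unrestricted ones have size at least $(3/2)^{N-o(N)}$.
\item For a fixed $1\le A<1+\varepsilon$ and a given language of $N^A$ bits, sequential and tree-like refutations have $T\ge2^{\Omega(N)}$ and
\[
 \frac{\log_2T}{N}\ge1-\frac{A}{1+\varepsilon}-\frac5{\sqrt{1+\varepsilon}}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The conditioning event has positive limiting probability, so it preserves high-probability statements. Apply Theorems~\ref{thm:memory} and~\ref{thm:resolution} and Proposition~\ref{prop:ordered}, noting that $6\sqrt{\ln2}<5$.
\end{proof}

Adding a unit clause that contradicts the unique solution also gives a variant. Up to one step, the same lower bounds therefore apply to deducing a single bit of the mother's solution.

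\section{Discussion: what the bounds cover}\label{sec:discussion}
\subsection{Solvers and proof systems}
A clause-learning solver excludes the assignments that falsify a stored clause. Reading, learning, deletion, and restarts all respect~\eqref{eq:sequential}. So does sound reasoning with inequalities, polynomials, decision diagrams, or Frege formulas. For extended Frege, let a state exclude the assignments that have no extension satisfying the stored formulas. Defining a fresh variable leaves this set unchanged. A definition counts toward memory for as long as it may be used again.

More generally, consider a nondeterministic machine with $2^s$ configurations that reads a stream of clauses and accepts only unsatisfiable streams. Let a configuration exclude $x$ if no stream satisfied by $x$ can lead to it. Every accepting run on clauses of $F$ is then a sequential refutation.

Some tree-like systems need no separate restriction on lines. There are only $2^{O(N^2)}$ affine subspaces or threshold subsets of the cube. Corollary~\ref{cor:companions}(iii) thus gives exponent $1-O(\varepsilon^{-1/2})$ for tree-like resolution over parities, and for tree-like semantic cutting planes with binary rules and unbounded coefficients.

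\begin{table}[tb]
\centering\small
\begin{tabular}{lll}
\toprule
Model & Earlier lower bound~\cite{FLL26,WX26} & Present result\\
\midrule
Ordered search trees & $2^{N-O(N/\sqrt{\log N})}$ & $2^{N-\Theta(N\log\log N/\log N)}$\\
Regular resolution & $2^{\Omega(N)}$ & $2^{N-\Theta(N\log\log N/\log N)}$\\
Resolution of depth $o(N\log N)$ & $2^{\Omega(N)}$ & at least $2^{N-o(N)}$\\
Unrestricted resolution & $2^{\Omega(N)}$ & at least $(3/2)^{N-o(N)}$\\
Resolution width & $\Omega(N)$ & at least $N-O(N/\sqrt{\log N})$\\
Any sound rules, $N^A$ bits & polynomially many reads & at least $2^{(1-A/(1+\varepsilon)-5/\sqrt{1+\varepsilon})N}$\\
\bottomrule
\end{tabular}
\caption{Refuting the companions of a random mother of width $\lceil(1+\varepsilon)\log_2N\rceil$. The last row assumes $1\le A<1+\varepsilon$.}
\label{tab:comparison}
\end{table}

\subsection{Relation to the exhaustive-search conjecture}
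Table~\ref{tab:comparison} compares the results with earlier bounds for the companions. They do not prove the conjecture of~\cite{FLL26}, which concerns all deterministic algorithms. An algorithm may store the whole formula. It may also rely on the input staying the same between reads, as counting by cancellation does. Theorem~\ref{thm:memory} covers neither case. A memory restriction is unavoidable when inference is free, since a state that holds all of $F$ refutes it after $M$ reads.

The two theorems also reach exponent one in different limits. The regular and bounded-depth bounds do so at each fixed $\varepsilon$. The bound for arbitrary rules is exponential at each fixed $\varepsilon>A-1$, and its exponent tends to one as $\varepsilon\to\infty$.

\section{Conclusion}\label{sec:conclusion}
As $K\to\infty$, random $K$-SAT with $O(2^KN)$ clauses needs exhaustive search in regular resolution and in resolution of depth $o(KN)$. When $K/\ln N\to\infty$, it needs exhaustive search under any sound rules with $2^{o(K)}$ bits of memory. Above the first-moment threshold, and with free inference, the time exponent then decreases linearly in the memory exponent.

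Three questions remain. The first is whether the base $3/2$ for unrestricted resolution can be raised to $2$. The second is whether the loss $6\sqrt{\ln N/K}$ can be removed at fixed $\varepsilon$. The third is whether arbitrary sound rules with short lines need exponential size when lines can be reused without a memory bound.

\section*{Data availability}
No data were used. All new statements are proved in the text and appendices. The Poisson law of~\cite{FLL26} is used only in Corollary~\ref{cor:companions}.

\appendix
\section{Sparsity}\label{app:sparse}
We prove Lemma~\ref{lem:sparse}. The probability that (a) fails is at most
\[
 \sum_{1\le j\le N/10}\binom Mj\binom Nj\Bigl(\frac jN\Bigr)^{Kj}
 \le\sum_{1\le j\le N/10}\Bigl[4e^2\Delta\Bigl(\frac{2j}N\Bigr)^{K-2}\Bigr]^j
 \le\sum_{1\le j\le N/10}\Bigl(\frac jN\Bigr)^j=o(1).
\]

A fixed set of at most $N-g$ literals contains a uniform clause with probability at most $2^{-K}\binom{N-g}K/\binom NK\le2^{-K}e^{-Kg/N}$. It therefore contains $h$ slots with probability at most
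\begin{equation}\label{eq:slots}
 \bigl(e\Delta Ne^{-Kg/N}/h\bigr)^h .
\end{equation}
In (b), $\eta K\ge3\sqrt K$, so~\eqref{eq:slots} is at most $(\Delta\eta Ke^{-\eta K})^h\le e^{-\eta Kh/2}\le e^{-2N}$. A union bound over $4^N$ literal sets and at most $N^2$ pairs $(g,h)$ proves (b).

For (c), fix $y$. By adding literals false under $y$, we may assume $|L|=N-g$. Then $L$ includes at most $8g$ true literals and omits at most $9g$ false ones. The number of such sets is at most
\[
 \Bigl(\frac{eN}{8g}\Bigr)^{8g}\Bigl(\frac{eN}{9g}\Bigr)^{9g}\le K^{17g}.
\]
Expression~\eqref{eq:slots} is at most $K^{-18g}$. Hence $y$ fails to be sparse with probability at most $K^{-g}=o(1)$. Markov's inequality, applied to the fraction of such $y$, proves (c).

\section{Upper bounds}\label{app:upper}
\begin{proof}[Proof of Proposition~\ref{prop:balls}]
Fix $0<\gamma<\gamma'<1/2$ with $a-\delta<H_2(\gamma)<H_2(\gamma')<a$. We use blockwise covering codes, as in~\cite{DGH02}. Divide the coordinates into blocks of length $n=\lfloor\log_2N\rfloor$, with fewer than $n$ left over. A greedy cover of $\{0,1\}^n$ by balls of radius $\gamma n$ has $2^{(1-H_2(\gamma)+o(1))n}$ centers. Let $\phi(x)$ round each block to a nearest center and keep the leftover coordinates. This map has a polynomial-size circuit, moves each point by at most $\gamma N$, and takes $2^{(1-H_2(\gamma)+o(1))N}$ values.

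Call a clause \emph{near} $y$ if at most $\gamma'K$ of its literals are true under $y$. The expected number of such slots is at most $R=\Delta N2^{H_2(\gamma')K}$. By the Chernoff bound, there are more than $6R$ with probability at most $2^{-6R}$. With high probability, every $y$ therefore has at most $6R$ near slots.

By Hoeffding's inequality, a uniform clause falsified by $x$ is near $\phi(x)$ except with probability $e^{-2(\gamma'-\gamma)^2K}\le1/N$. Call $x$ exceptional if it falsifies no clause of $F$ near $\phi(x)$. Since $M\ge M_c$, the expected number of exceptional points is at most
\[
 2^N\exp\{-M2^{-K}(1-1/N)\}=O(1).
\]
With high probability there are at most $N$. If $F$ is unsatisfiable, each fiber $\phi^{-1}(y)$ is then covered by at most $6R+N$ of its clauses.

Process the values $y$ in lexicographic order, reading these clauses for each. The state is the union of $\{x:\phi(x)<y\}$ with the sets $V(D)$ read so far for $y$. Once the fiber is covered, discard those clauses and advance $y$. Each state has a circuit description of $RN^{O(1)}\le2^{aK}$ bits. The number of reads is at most $2^{(1-H_2(\gamma)+o(1))N}$.
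\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ordered}]
An internal node at level $j$ assigns $x_1,\dots,x_j$ and falsifies at most one slot of $F$. Put $j_0=(1-\ln K/(2K))N$. The levels $j\le j_0$ contain at most $2^{j_0+1}$ nodes in total. For $j>j_0$, a given node falsifies a slot with probability
\[
 p_j=2^{-K}\binom jK\Big/\binom NK\ge2^{-K}K^{-2/3}.
\]
The expected number of level-$j$ assignments falsifying at most one slot is thus at most
\[
 2^N(1+Mp_j)e^{-(M-1)p_j}\le O(N)\,2^Ne^{-NK^{-2/3}/2}\le2^{j_0}.
\]
By Markov's inequality, with high probability all these trees have at most $N^22^{j_0}\le2^{(1-\ln K/(3K))N}$ nodes.
\end{proof}

\end{document}
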